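# The exact power of a spectral based goodness-of-fit test for dense stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the number $K$ of communities is a basic step in network analysis. Wu and Hu choose it by sequential testing with the trace of the cubed standardized residual matrix, whose null distribution they derive for $K=o(\sqrt n)$. We determine the power of this test for independent edges with probabilities bounded away from 0 and 1. For fixed labels whose groups have $\gg\sqrt n$ nodes, the statistic is asymptotically normal under every alternative. The test is then consistent if and only if $|\operatorname{tr}\Delta^3|+\operatorname{tr}\Delta^4/n\to\infty$, where $\Delta$ is the population residual matrix.

We next consider block models with fixed row separation and community sizes at least of order $n/K$. The estimated labels are assumed to be exact at the true $K$, to keep communities whole, and to be asymptotically deterministic or computed from a randomly perturbed graph. Then the test is consistent if $K=o(n^{1/4})$, and the level-$\alpha$ sequential algorithm finds $K$ with probability tending to $1-\alpha$ if $K=o(n^{1/5})$. Both conditions are sharp. In particular, for $n^{1/5}\ll K\ll n^{1/2}$ we construct models in which adjacency spectral clustering recovers all communities exactly, yet the algorithm returns $K$ with probability tending to zero.

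## 1. Introduction

Networks arise in sociology, biology and many other fields, and their nodes often fall into communities. The standard description of this structure is the stochastic block model (SBM) [9]. Each of $n$ nodes carries a label $g_i\in\{1,\dots,K\}$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent with
$$\mathbb P(A_{ij}=1)=B_{g_ig_j},$$
where $B$ is a symmetric $K\times K$ matrix.

Community detection methods usually take $K$ as an input, so $K$ must be chosen from the data. Bickel and Sarkar [2] tested $K=1$ with the largest eigenvalue of a residual matrix, and Lei [14] treated $K=K_0$ against $K>K_0$. Dong et al. [7] tested $K=1$ with the trace of the cube of the residual matrix. Wu and Hu [20] extended this statistic to general $K_0$ and obtained a standard normal null limit for $K_0=o(\sqrt n)$; see also Hu, Chen and Zhu [10]. They estimate $K$ by the first $K_0$ that is not rejected, and they allow any community detection method. They examine the power of the test and the accuracy of the estimator by simulation.

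The existing power theory for cubic statistics rests on a shift of the mean. Jin, Ke and Luo [11] pointed out that positive and negative eigenvalues can cancel in this shift, and gave conditions that exclude such "signal cancellation". The analysis of the triangle-based goodness-of-fit test in Jin, Ke, Tang and Wang [13] is likewise based on the trace of the cubed residual. These papers allow sparsity and degree heterogeneity, which we do not treat.

We show that in dense networks the two-sided test has a second source of power. When the mean cancels, the variance grows, and fitting the block probabilities cannot remove this growth. This gives a necessary and sufficient condition for consistency. It also gives two sharp limits on the number of communities, under the conditions on the labels stated in Section 2.2: $n^{1/4}$ for one test and $n^{1/5}$ for the sequential algorithm. Both lie well inside the range $K=o(\sqrt n)$ of the null theory. To our knowledge, the criterion and the two exponents are new.

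Section 2 states the power criterion and the guarantees for the algorithm. Section 3 constructs the examples that show sharpness. The proofs are in Section 4, and Section 5 concludes.

## 2. Main results

Fix a level $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. Label vectors are compared as partitions.

### 2.1. The linear spectral statistic under the alternative

In this subsection the network need not follow a block model.

**Assumption 1.** The variables $A_e$, indexed by pairs $e=\{i,j\}$ of distinct nodes, are independent Bernoulli variables with means $P_e\in[\epsilon,1-\epsilon]$, where $\epsilon>0$ is fixed.

We identify vectors indexed by pairs with symmetric matrices having zero diagonal. Let $h$ be a label vector with $K_0$ nonempty groups. A *cell* is the set of pairs joining two given groups, possibly equal. Let $\mathcal H$ be the orthogonal projection that averages a vector over each cell. The fitted probabilities are $\hat P=\mathcal HA$, and their means are $\bar P=\mathcal HP$. The statistic of [20] is
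$$\hat T(h)=\frac1{\sqrt6}\operatorname{tr}\widetilde A^3,\qquad \widetilde A_e=\frac{A_e-\hat P_e}{\sqrt{n\hat P_e(1-\hat P_e)}},$$
with $0/0=0$. The test rejects when $|\hat T(h)|\ge z$. Define
$$\Delta_e=\frac{P_e-\bar P_e}{\sqrt{n\bar P_e(1-\bar P_e)}},\qquad \mu=\frac{\operatorname{tr}\Delta^3}{\sqrt6},\qquad s=\Big(\frac{\operatorname{tr}\Delta^4}{n}\Big)^{1/2}.$$

**Theorem 1.** *Let Assumption 1 hold. Let $h$ be deterministic, and let $m$ be the size of its smallest group.*

*(i) If $m\ge\log n$, then, with $C$ depending only on $\epsilon$ and $\alpha$,*
$$\mathbb P\big(|\hat T(h)|<z\big)\le C\Big(\frac1{1+s}+n^{-1/5}+\frac{K_0^2}{n}\Big).$$

*(ii) If $m/\sqrt n\to\infty$, then*
$$\frac{\hat T(h)-\mu}{\sigma}\stackrel d\longrightarrow N(0,1),$$
*where $\sigma^2$ is the variance of the polynomial (7) below and $c(1+s)\le\sigma\le C(1+s)$. Hence the power tends to one if and only if $|\mu|+s\to\infty$.*

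**Remark 1.** The case $\Delta=0$ of (ii) is the null limit of [20]. Theorem 1 differs from the power results of [11, 13] in two ways. First, it imposes no rank, sign or non-cancellation condition on the alternative, and $K_0$ may grow. Second, its condition is necessary as well as sufficient.

For example, let $K_0$ be bounded. Considering one cell at a time gives $\|\Delta\|\ge 2\|P-\bar P\|/(K_0\sqrt n)$. So the test detects every alternative with $\|P-\bar P\|\gg n^{3/4}$, even when $\mu=0$.

### 2.2. The hypothesis testing algorithm

We now return to block models.

**Assumption 2.** The network is an SBM with $K\ge2$ communities, each of size at least $c_0n/K$ for a fixed $c_0>0$. Any two rows of $B$ differ by at least $\delta=\delta_n>0$ in some coordinate.

**Algorithm 1** (Wu and Hu [20]). For $K_0=1,2,\dots$, compute labels $\hat g^{(K_0)}$ with $K_0$ groups. Stop at the first $K_0$ with $|\hat T(\hat g^{(K_0)})|<z$ and return $\hat K=K_0$.

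For fixed $\eta\in(0,1/2)$, let $A^\eta$ be obtained from $A$ by flipping each pair independently with probability $\eta$. It is an SBM with the same communities. We call the labels

- *strongly consistent* if $\hat g^{(K)}=g$ w.h.p.;
- *non-splitting* if w.h.p. no $\hat g^{(K_0)}$ with $K_0<K$ separates two nodes of the same community;
- *stable* if there are label vectors $h^{(K_0)}$, which are functions of $A^\eta$ and have groups of size at least $\log n$, such that w.h.p. $\hat g^{(K_0)}=h^{(K_0)}$ for all $K_0<K$.

Subject to the bound on group sizes, stability covers two cases. One is labels that coincide w.h.p. with deterministic ones. The other is an arbitrary method applied to $A^\eta$, while the statistic is still computed from $A$. Such a randomization is known as data fission [15] and was used for network cross-validation in [19]. The non-splitting property was introduced by Jin, Ke, Luo and Wang [12], who proved it for SCORE.

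By *spectral clustering* we mean the adjacency version used in [14]. It solves the $K_0$-means problem exactly for the rows of the $K_0$ orthonormal eigenvectors with the largest absolute eigenvalues.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If the labels are stable and non-splitting and $K^4=o(\delta^4n)$, then the power of the test tends to one for every sequence $K_0<K$.*

*(ii) Let the labels be strongly consistent. Then $\mathbb P(\hat K<K)\to0$ and $\mathbb P(\hat K=K)\to1-\alpha$ in each of the following cases:*

- *(a) the labels are stable and non-splitting, and $K^5=o(\delta^4n)$;*
- *(b) the labels are stable, and $K^5\log^2K=o(\delta^4n)$;*
- *(c) the labels are non-splitting, $\delta\ge c$, and $K\log K\le\frac16\log n$.*

*(iii) If the singular values of $B$ are bounded away from zero and $K\log K\le\frac16\log n$, then spectral clustering of $A$ is strongly consistent and non-splitting.*

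**Remark 2.** By (ii)(c) and (iii), Algorithm 1 with spectral clustering works without randomization for every fixed invertible $B$ with entries in $(0,1)$ and community sizes as in Assumption 2. This includes models whose cubic signal cancels. The difference between the exponents in (i) and (ii)(a) comes from the accumulation of type II errors. The next section shows that this accumulation does occur.

## 3. Examples

### 3.1. Two communities

Take $K_0=1$ and two equal communities with $B_{11}=\frac12+\gamma$, $B_{12}=\frac12$ and $B_{22}=\frac12-\gamma$. Then $\bar P_e=\frac12$ and $\mu=0$. The off-diagonal entries of $\Delta^2$ are $(2+o(1))\gamma^2$ within communities and zero between them. By (8) below, the linear part of (7) has variance $(3+o(1))n\gamma^4(1-2\gamma^2)$. Thus, for $\gamma=\kappa n^{-1/4}$,
$$\hat T\stackrel d\longrightarrow N(0,1+3\kappa^4).$$
Here $\|P-\bar P\|\asymp n^{3/4}$, so the separation in Remark 1 cannot be lowered.

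For $n=1000$ and $\gamma=0.2$, the normal approximation gives $\sigma^2\approx5.4$ and a power of about $0.40$ at level $0.05$. The simulations in [20] do not meet this effect. Their matrices $B$ have one diagonal and one off-diagonal value, and merging two equal communities of such a model gives $|\mu|\asymp(\sqrt n/K)^3$.

### 3.2. Sharpness of the exponents 1/4 and 1/5

Let $K$ be even and divide $n$. Take $K$ communities of size $m=n/K$, indexed by $(k,a)$ with $1\le k\le K/2$ and $a=\pm1$. We call $(k,+1)$ and $(k,-1)$ the $k$th *couple*. For an integer $J\le K/4$, put
$$B_{(k,a),(l,b)}=\tfrac12+\tfrac15\,1_{\{k=l\}}+ab\,G_{kl}.\tag{1}$$
The matrix $G$ is block diagonal. Its first $J$ blocks are
$$\begin{pmatrix}0&\delta_i\\ \delta_i&1/5\end{pmatrix},\qquad \delta_i=\frac{1+i/J}{200},\qquad i=1,\dots,J,$$
and its remaining diagonal entries equal $1/5$. Assumptions 1 and 2 hold with $\epsilon=1/10$, $c_0=1$ and $\delta=1/100$.

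For $S\subset\{1,\dots,J\}$, let $h_S$ be obtained from $g$ by merging the two communities of couple $2i-1$ for each $i\in S$. Write $h_j=h_{\{1,\dots,j\}}$, so that $h_0=g$.

**Theorem 3.** *Let $n^{1/5}\ll K\ll n^{1/2}$, and choose $J$, as is then possible, with*
$$1+n/K^4\ll J\ll\min(K,\sqrt n/K).\tag{2}$$
*In model (1), apply spectral clustering to $A$ or to $A^\eta$.*

*(i) W.h.p. $\hat g^{(K-j)}=h_j$ for all $0\le j\le J$. In particular, the labels are strongly consistent.*

*(ii) If $K/n^{1/4}\to\kappa\in(0,\infty]$, the power at $K_0=K-1$ tends to $2\Phi\big(-z/\sqrt{1+c_1\kappa^{-4}}\big)<1$, where $c_1=768/200^4$. For $\kappa=\infty$ this limit is the level $\alpha$.*

*(iii) $\mathbb P(\hat K=K)\to0$. If $K=O(n^{1/4})$, then $\mathbb P(\hat K<K)\to1$.*

**Remark 3.** Parts (ii) and (iii) hold whatever labels are used for $K_0<K-J$. Merging the groups of $h_J$ in a fixed order there gives stable, non-splitting labels. Hence, for fixed $\delta$, the conditions $K=o(n^{1/4})$ and $K=o(n^{1/5})$ in Theorem 2 are sharp. The condition in (ii)(b) is sharp up to its logarithm.

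The misfit in this model is large: $\|\Delta\|\asymp\sqrt n/K\to\infty$ for $1\le j\le J$. The algorithm fails because $j\mapsto\hat T(h_j)$ is essentially a centered random walk with steps of size $\tau=\sqrt n/K^2$. For $\tau\ge1$, such a walk enters the acceptance region after about $\tau^2$ steps, and $\tau^2\ll K$ exactly when $K\gg n^{1/5}$.

### 3.3. The community detection method matters

Stability cannot be dropped from Theorem 2(ii)(a), even for polylogarithmic $K$. Consider the following method. Run spectral clustering with as many groups as $A$ has eigenvalues of modulus above $n^{3/4}$. For each smaller $K_0$, merge these groups into $K_0$ groups so as to minimize $|\hat T|$.

**Theorem 4.** *In model (1) with $K\asymp\log^5n$ and $J=\lceil\log^2n\rceil$, this method is strongly consistent and non-splitting, but $\mathbb P(\hat K<K)\to1$.*

## 4. Technical proofs

We begin with the known results that are used. For a function $f$ of $A$, let $D_ef$ be its value at $A_e=1$ minus its value at $A_e=0$. For a label vector $h$, let $\Pi_h$ be the projection of $\mathbb R^n$ onto the vectors that are constant on its groups.

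**Lemma 1** (Heyde and Brown [8]). *Let $Y_1,\dots,Y_N$ be martingale differences, let $V$ be the sum of their conditional variances, and let $\sigma^2=\mathbb EV$. Then*
$$\sup_x\Big|\mathbb P\Big(\sum_iY_i\le\sigma x\Big)-\Phi(x)\Big|\le C\Big(\frac{\sum_i\mathbb EY_i^4+\operatorname{Var}V}{\sigma^4}\Big)^{1/5}.$$

**Lemma 2.** *The following hold.*

*(a) (Efron–Stein inequality [3].) For independent edges, $\operatorname{Var}f(A)\le\frac14\sum_e\mathbb E(D_ef)^2$.*

*(b) ([17, Chapter 10].) Under Assumption 1, a multilinear polynomial $f$ of degree at most three satisfies $\mathbb P\big(|f|>t(\mathbb Ef^2)^{1/2}\big)\le Ce^{-ct^{2/3}}$.*

*(c) ([18].) A symmetric $n\times n$ matrix with independent centered entries bounded by one has norm at most $C\sqrt n$ w.h.p. For a vector $x$ with such entries and a fixed projection $\Pi$ of rank $K$, we have $|\Pi x|\le C\sqrt{K+\log n}$ with probability at least $1-n^{-2}$.*

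*(d) (Davis and Kahan [6].) Suppose the symmetric matrices $M,M'$ each have $k$ eigenvalues of modulus at least $a+\gamma$, and all their other eigenvalues have modulus at most $a$. Then the corresponding rank-$k$ spectral projections satisfy $\|\Pi-\Pi'\|\le\|(M-M')\Pi'\|/\gamma$.*

### 4.1. Proof of Theorem 1

The proof exploits the smallness of a Hessian, in the spirit of Chatterjee's second order Poincaré inequalities [4, 5].

Fix a smooth function $\omega$ on $[0,1]$ that equals $(y(1-y))^{-1/2}$ on $[\epsilon/2,1-\epsilon/2]$. For vectors $x,y$ with entries in $[0,1]$, put
$$X_e(x,y)=\frac{(x_e-y_e)\,\omega(y_e)}{\sqrt n},\qquad \Psi(x,y)=\frac{\operatorname{tr}X^3}{\sqrt6}=\sqrt6\sum_{\triangle}X_{e_1}X_{e_2}X_{e_3},$$
where the sum is over triangles $\{e_1,e_2,e_3\}$. When $m\ge\log n$, Hoeffding's inequality shows that all $\hat P_e$ lie in $[\epsilon/2,1-\epsilon/2]$ with probability at least $1-C/n$. On this event $\hat T(h)=\Psi(A,\mathcal HA)$.

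Let $M_{ef}$ be the number of triangles containing both $e$ and $f$. Each row of $M$ sums to $3(n-2)$. A second partial derivative of $\Psi$, in one variable indexed by $e$ and one indexed by $f$, is bounded by $Cn^{-3/2}M_{ef}$. Therefore
$$\|\nabla^2\Psi\|\le Cn^{-1/2}\quad\text{everywhere}.\tag{3}$$
The first partial derivatives are also bounded by $Cn^{-1/2}$.

Both $\Psi$ and $\nabla_y\Psi$ are multilinear in $x$. In particular, $v:=\nabla_y\Psi(P,\bar P)=\mathbb E\nabla_y\Psi(A,\bar P)$. Define
$$F_h(x)=\Psi(x,\bar P)+\langle v,\mathcal H(x-P)\rangle,\qquad \mathcal R_h(x)=\Psi(x,\mathcal Hx)-F_h(x).\tag{4}$$

**Lemma 3.** *We have $\operatorname{Var}\mathcal R_h(A)\le CK_0^2/n$. If $\theta=\sqrt n/m\le1$, then also $|\mathbb E\mathcal R_h(A)|\le C(\theta+s\theta^2)$.*

*Proof.* Differentiating (4) gives
$$\nabla\mathcal R_h(x)=[\nabla_x\Psi(x,\mathcal Hx)-\nabla_x\Psi(x,\bar P)]+\mathcal H[\nabla_y\Psi(x,\mathcal Hx)-\nabla_y\Psi(x,\bar P)]+\mathcal H[\nabla_y\Psi(x,\bar P)-v].$$
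By (3), the first two terms have norm at most $Cn^{-1/2}|\mathcal H(x-P)|$. Since $\mathcal H$ has rank at most $K_0^2$, we have $\mathbb E|\mathcal H(A-P)|^2\le K_0^2$. For each unit vector $u$, multilinearity, (3) and Lemma 2(a) give
$$\operatorname{Var}\langle u,\nabla_y\Psi(A,\bar P)\rangle\le C/n.\tag{5}$$
Summing (5) over an orthonormal basis of the range of $\mathcal H$ bounds the third term. Thus $\mathbb E|\nabla\mathcal R_h(A)|^2\le CK_0^2/n$.

Let $e$ lie in a cell $\beta$ with $N_\beta$ pairs. Since $\Psi$ is affine in $x_e$,
$$|\partial_e^2\mathcal R_h|\le Cn^{-3/2}\Big(\frac1{N_\beta}\sum_{f\in\beta}M_{ef}+\frac1{N_\beta^2}\sum_{f,f'\in\beta}M_{ff'}\Big)\le\frac{C}{\sqrt n\,N_\beta}.$$
This bounds $|D_e\mathcal R_h-\partial_e\mathcal R_h(A)|$, and the squares of these bounds sum to at most $CK_0^2/n$. Lemma 2(a) now gives the variance bound.

We turn to the mean. Replacing $A_f$ by $P_f$ one coordinate at a time shows that every smooth $\phi$ satisfies
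$$|\mathbb E\phi(A)-\phi(P)|\le\tfrac18\sum_f\sup|\partial_f^2\phi|.$$
Write $X=X(A,\mathcal HA)$. For $r\le3$ distinct pairs in one cell $\beta$, this inequality yields
$$\mathbb E[X_{e_1}\cdots X_{e_r}]=\Delta_{e_1}\cdots\Delta_{e_r}+O(n^{-r/2}/N_\beta).\tag{6}$$
Different cells are independent. If $\beta$ joins groups of sizes $n_k$ and $n_l$, at most $N_\beta(n_k+n_l)$ triangles have two or more sides in $\beta$. Hence
$$|\mathbb E\operatorname{tr}X^3-\operatorname{tr}(\mathbb EX)^3|\le Cn^{-3/2}\sum_{k,l}(n_k+n_l)\le CK_0/\sqrt n\le C\theta.$$
By (6), the matrix $E=\mathbb EX-\Delta$ satisfies $\|E\|_F\le CK_0/(m\sqrt n)\le C\theta^2/\sqrt n$. Since $\|\Delta^2\|_F=s\sqrt n$ and $\|\Delta\|\le C\sqrt n$,
$$|\operatorname{tr}(\Delta+E)^3-\operatorname{tr}\Delta^3|\le3\|\Delta^2\|_F\|E\|_F+3\|\Delta\|\|E\|_F^2+\|E\|_F^3\le C(s\theta^2+\theta).$$
Finally $\mathbb EF_h(A)=\Psi(P,\bar P)=\mu$, which proves the claim. ∎

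Put $W_e=\omega(\bar P_e)(A_e-P_e)/\sqrt n$, and let $d$ be the vector of off-diagonal entries of $\Delta^2$. Expanding $X(A,\bar P)=\Delta+W$ gives
$$F_h(A)=\mu+\langle\ell,A-P\rangle+\sqrt6\sum_\triangle\big(\Delta_{e_1}W_{e_2}W_{e_3}+W_{e_1}\Delta_{e_2}W_{e_3}+W_{e_1}W_{e_2}\Delta_{e_3}+W_{e_1}W_{e_2}W_{e_3}\big).\tag{7}$$
Here, with $\circ$ denoting the entrywise product,
$$\ell=\sqrt{6/n}\,\Big[\omega(\bar P)\circ(I-\mathcal H)d+\omega'(\bar P)\circ\mathcal H\big((P-\bar P)\circ d\big)\Big].\tag{8}$$

**Lemma 4.** *Let $m\ge2$ and $\sigma^2=\operatorname{Var}F_h(A)$. Then $\sigma\asymp1+s$, and the Kolmogorov distance between $(F_h(A)-\mu)/\sigma$ and $N(0,1)$ is at most $Cn^{-1/5}$.*

*Proof.* The monomials in (7) are orthogonal. Those of degrees two and three have total variance between $c$ and $C$, and (8) gives $|\ell|\le Cs$. So the first claim follows once we show $|\ell|\ge cs-C$.

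The entries of $\Delta$ sum to zero over each cell, so $\Pi_h\Delta\Pi_h=0$. Relative to the range of $\Pi_h$ and its orthogonal complement,
$$\Delta=\begin{pmatrix}0&U\\U^\top&Z\end{pmatrix},\qquad \Delta^2=\begin{pmatrix}UU^\top&UZ\\ZU^\top&U^\top U+Z^2\end{pmatrix}.$$
Both $U^\top U$ and $Z^2$ are positive semidefinite. Hence $\|U^\top U+Z^2\|_F\ge\|UU^\top\|_F$, and
$$\|\Delta^2-\Pi_h\Delta^2\Pi_h\|_F^2\ge\tfrac12\operatorname{tr}\Delta^4.\tag{9}$$
This inequality is the reason why fitting cannot remove the growth of the variance.

Let $\Gamma$ be the matrix that is constant on products of groups and agrees with $\mathcal Hd$ off the diagonal. The entries of $\Gamma$ and $\Delta^2$ are bounded, and $\Gamma=\Pi_h\Gamma\Pi_h$. By (9),
$$\sqrt2\,|(I-\mathcal H)d|\ge\|\Delta^2-\Gamma\|_F-C\sqrt n\ge s\sqrt{n/2}-C\sqrt n.$$
The two terms of (8) are orthogonal, and $\omega(\bar P_e)\ge2$. Thus $|\ell|\ge cs-C$.

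For the normal approximation, reveal the pairs in a fixed order. The martingale differences of $F_h$ are $Y_e=(A_e-P_e)q_e$, where $q_e$ is the conditional mean of $D_eF_h$ given the earlier pairs. Since $|q_e|\le Cn^{-1/2}$, we have $\sum_e\mathbb EY_e^4\le C\sigma^2/n$.

Let $V=\sum_eP_e(1-P_e)q_e^2$. Changing $A_f$ alters $q_e$ only if $e$ is one of the $2(n-2)$ pairs adjacent to $f$, and then by at most $Cn^{-3/2}$. Therefore
$$|D_fV|\le Cn^{-3/2}\sum_{e\text{ adjacent to }f}\big(|q_e|+n^{-3/2}\big).$$
By Cauchy–Schwarz, $\sum_f(D_fV)^2\le C(V/n+n^{-2})$. Lemma 2(a) gives $\operatorname{Var}V\le C\sigma^2/n$, and Lemma 1 finishes the proof. ∎

For part (i) of Theorem 1, Chebyshev's inequality gives
$$\mathbb P(|\hat T(h)|<z)\le\mathbb P(|F_h+\mathbb E\mathcal R_h|<z+1)+\operatorname{Var}\mathcal R_h+C/n,$$
and Lemmas 3 and 4 bound the right side. In part (ii) we have $K_0/\sqrt n\le\theta\to0$. So $\mathcal R_h/\sigma\to0$ in probability, and the normal limit follows. The acceptance probability is then
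$$\Phi\Big(\frac{z-\mu}\sigma\Big)-\Phi\Big(\frac{-z-\mu}\sigma\Big)+o(1).$$
Since $\sigma\ge c$, this tends to zero exactly when $|\mu|+\sigma\to\infty$. ∎

### 4.2. Proof of Theorem 2

Put $m=c_0n/K$ and $P^*=(B_{g_ig_j})_{i,j}$, including the diagonal. In all cases of (i) and (ii) we have $K^4=o(\delta^4n)$.

**Step 1: conditioning.** Suppose the labels are stable. Given $A^\eta$, the vectors $h^{(K_0)}$ are deterministic. The entries of $A$ are conditionally independent, with means $P'_e\in[\epsilon\eta,1-\epsilon\eta]$. So Theorem 1(i) applies conditionally, with $P'$ in place of $P$. The entries of $P'-P$ are independent and centered, so we may restrict to the event $\|P'-P\|\le C\sqrt n$.

**Step 2: a lower bound for $s$.** Let $h$ have $K-j$ groups, where $j\ge1$. Extend $\mathcal HP$ to a matrix $\bar P^*$ that is constant on products of groups, and set $R=P^*-\bar P^*$.

Rows of $P^*$ from different communities are at distance at least $\delta\sqrt m$. The matrix $\bar P^*$ has at most $K-j$ distinct rows. So for at least $j$ communities, the row of $P^*$ is at distance at least $\delta\sqrt m/2$ from every row of $\bar P^*$. Thus
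$$\|R\|_F^2\ge j\delta^2m^2/4.\tag{10}$$
The rank $r$ of $R$ is at most $2K$. If $h$ splits no community, then at most $2j$ communities share their group with another community. In that case $R$ vanishes outside their rows and columns, so $r\le4j$.

Let $\Delta$ and $s$ be computed from $P'$ and $h$. Then $\sqrt n\,\Delta=\Omega\circ(R+N)$, where $\Omega$ is constant on products of groups and has entries in $[2,C]$. The matrix $N$ is $(I-\mathcal H)(P'-P)$ plus a bounded diagonal matrix. The block-constant extension of $\mathcal H(P'-P)$ has norm at most $2\|P'-P\|$, so $\|N\|\le C\sqrt n$.

The matrix $\Omega\circ R$ has at most $K^2$ distinct rows, so its nuclear norm is at most $CK\|R\|_F$. Consequently
$$\sqrt n\operatorname{tr}(\Delta R)\ge2\|R\|_F^2-CK\sqrt n\,\|R\|_F\ge\|R\|_F^2$$
for large $n$, by (10) and $K^2=o(\delta\sqrt n)$. Hölder's inequality for Schatten norms gives $\operatorname{tr}(\Delta R)\le(\operatorname{tr}\Delta^4)^{1/4}r^{1/4}\|R\|_F$. Therefore
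$$s\ge\frac{\|R\|_F^2}{n^{3/2}\sqrt r}\ge c\,\frac{j}{\sqrt r}\cdot\frac{\delta^2\sqrt n}{K^2}.$$

**Step 3: summing the errors.** By Theorem 1(i), the conditional probability of accepting $K_0=K-j$ is at most
$$C\Big(\frac{K^2}{\delta^2\sqrt{nj}}+n^{-1/5}\Big)\quad\text{if $h$ splits no community},\tag{11}$$
and at most $C\big(K^{5/2}/(j\delta^2\sqrt n)+n^{-1/5}\big)$ in general. Part (i) follows from (11). Summing the two bounds over $1\le j<K$ gives $\mathbb P(\hat K<K)\to0$ in cases (a) and (b).

In case (c), take $P'=P$ and apply (11) to every deterministic proper coarsening of $g$. There are at most $K^K\le n^{1/6}$ of them, and each is accepted with probability at most $Cn^{-1/5}$. So again $\mathbb P(\hat K<K)\to0$.

For $h=g$ we have $\Delta=0$ and $\sigma^2=6\binom n3/n^3\to1$. Hence $K_0=K$ is accepted with probability tending to $1-\alpha$. This proves (ii).

For (iii) and for Theorem 3 we need a row-wise eigenvector bound. Its proof uses the leave-one-out method; see Abbe et al. [1]. Let $\hat\Pi_k$ project onto the $k$ eigenvectors of $A$ with the largest absolute eigenvalues. Spectral clustering is the same as $k$-means on the rows of $\hat\Pi_k$. Let $\mathbf e_i$ be the coordinate vectors, and put $Q=I-\Pi_g$.

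**Lemma 5.** *Let Assumptions 1 and 2 hold with $K=o(\sqrt n)$, and let the singular values of $B$ be bounded away from zero. Then w.h.p.*
$$\max_{k\le K}\max_i|\mathbf e_i^\top Q\hat\Pi_k|\le\rho:=C\sqrt{K+\log n}\,/m.$$

*Proof.* It suffices to treat $\hat\Pi=\hat\Pi_K$. Write $A=P^*+N$, so that $\|N\|\le C\sqrt n=o(m)$ w.h.p. The $K$ nonzero eigenvalues of $P^*$ have modulus at least $cm$. Since $QA=QN$, the eigenvalue equation gives
$$|\mathbf e_i^\top Q\hat\Pi|\le\frac Cm|\mathbf e_i^\top QN\hat\Pi|\le\frac{2C}m\max_l|\mathbf e_l^\top N\hat\Pi|.\tag{12}$$

Let $N^{(i)}$ be $N$ with row and column $i$ set to zero. Let $\hat\Pi^{(i)}$ be the corresponding projection for $P^*+N^{(i)}$. It is independent of row $i$ of $N$. By Lemma 2(c), w.h.p. $|\mathbf e_i^\top N\hat\Pi^{(i)}|\le C\sqrt{K+\log n}$ for all $i$.

The first inequality in (12) also holds for $P^*+N^{(i)}$. Since $\mathbf e_i^\top N^{(i)}=0$ and $|\mathbf e_i^\top\Pi_g|\le m^{-1/2}$, it gives $|\mathbf e_i^\top\hat\Pi^{(i)}|\le2m^{-1/2}$. By Lemma 2(d),
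$$\|\hat\Pi-\hat\Pi^{(i)}\|\le\frac Cm\Big(|\mathbf e_i^\top N\hat\Pi^{(i)}|+\sqrt n\,|\mathbf e_i^\top\hat\Pi^{(i)}|\Big)\le\frac{C\sqrt{K+\log n}}m.$$
Hence $|\mathbf e_i^\top N\hat\Pi|\le C\sqrt{K+\log n}\,(1+\sqrt n/m)$, and (12) gives the result. ∎

We now prove (iii). By Lemma 5, each row of $\hat\Pi_{K_0}$ lies within $\rho$ of the average row of its community. In the stated range of $K$, we have $nK^3\rho^2\to0$.

Suppose an optimal partition with $K_0\le K$ groups splits a community. Let $D$ be the distance from the average row of that community to the nearest center. Every cluster that meets the community has its center within $D+2\rho$ of that row. One of these clusters contains at most half of the community. Move the other $t\ge m/2$ nodes of the community into it.

If $D\ge2\rho$, this raises the cost at fixed centers by at most $12tD\rho$. Recentering the receiving cluster then lowers the cost by at least $t^2D^2/(4n)$. Optimality forces $D\le CK\rho$.

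Thus two centers are within $CK\rho$ of each other, and merging their clusters costs at most $CnK^2\rho^2$. The resulting partition $h'$ has $K_0-1$ groups, so its cost $\|(I-\Pi_{h'})\hat\Pi_{K_0}\|_F^2$ is at least one. Some community contributes at least $1/K$ to this cost. Making that community a cluster of its own saves at least $1/K-n\rho^2$. This exceeds $CnK^2\rho^2$ and contradicts optimality.

So no community is split. For $K_0=K$ this means $\hat g^{(K)}=g$. ∎

### 4.3. Proof of Theorem 3

Steps 1 and 2 use only the upper bound on $J$ in (2).

**Step 1: the labels.** Let $u_k$ be the unit vector that equals $a/\sqrt{2m}$ on community $(k,a)$ and vanishes outside couple $k$. On vectors that are constant on couples, $P^*$ has eigenvalues at least $2m/5$. On the span of the $u_k$ it acts as $2mG$.

The $i$th block of $G$ has one eigenvalue above $1/5$. Its other eigenvalue is $-\nu_i$, where
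$$\nu_i=\sqrt{1/100+\delta_i^2}-1/10\le5\delta_i^2.$$
We have $\nu_1\ge c$ and $\nu_{i+1}-\nu_i\ge c/J$. The eigenvector for $-\nu_i$ lies in the span of $u_{2i-1}$ and $u_{2i}$. The tangent of its angle with $u_{2i-1}$ is $\nu_i/\delta_i\le1/20$.

The leading rank-$(K-j)$ projection of $P^*$ is obtained from $\Pi_g$ by removing the first $j$ of these eigenvectors. On the other hand, $\Pi_{h_j}=\Pi_g-\sum_{i\le j}u_{2i-1}u_{2i-1}^\top$. Since $\|A-P^*\|\le C\sqrt n=o(m/J)$ w.h.p., Weyl's inequality and Lemma 2(d) give
$$\|\hat\Pi_{K-j}-\Pi_{h_j}\|\le1/20+o(1)\qquad\text{for all }0\le j\le J.$$
Put $D=m^{-1/2}$. In Lemma 5 we have $\rho=o(D)$, so for all $i$,
$$|\mathbf e_i^\top(\hat\Pi_{K-j}-\Pi_{h_j})|\le|\mathbf e_i^\top\Pi_g|\,\|\hat\Pi_{K-j}-\Pi_{h_j}\|+\rho\le D/15=:r.$$
The rows of $\Pi_{h_j}$ take one value on each group, which we call its anchor. Distinct anchors are at distance at least $D$, and each group has $m$ or $2m$ nodes.

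Consider an optimal $(K-j)$-means solution. Let $t$ be the number of groups with no center within $D/4$ of their anchor. If any other group is split, then two centers lie within $D/4+2r<D/2$ of its anchor. Counting centers shows that at most $t$ groups are split in this way.

An unsplit group costs at least as much as it does under $h_j$, and under $h_j$ each group costs at most $2mr^2$. So the optimal cost exceeds the cost of $h_j$ by at least
$$t\,m\big[(D/4-r)^2-4r^2\big].$$
The bracket is positive. Hence $t=0$, no group is split, and the optimal partition is $h_j$.

Passing to $A^\eta$ only multiplies $B-\frac12$ by $1-2\eta$, and the same argument applies. This proves (i).

**Step 2: the random walk.** Fix $S\subset\{1,\dots,J\}$ and take $h=h_S$. Then $\bar P=P$, except between couples $2i-1$ and $2i$ for $i\in S$, where $\bar P_e=\frac12$. With $\lambda_i=4m\delta_i/\sqrt n$,
$$\Delta=\sum_{i\in S}\lambda_i\big(u_{2i-1}u_{2i}^\top+u_{2i}u_{2i-1}^\top\big),\qquad \Delta^2=\sum_{i\in S}\lambda_i^2\big(u_{2i-1}u_{2i-1}^\top+u_{2i}u_{2i}^\top\big).$$
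Thus $\mu=0$ and $s^2\le CJ\tau^2$, where $\tau=\sqrt n/K^2$.

The supports of $P-\bar P$ and $d$ are disjoint, so the second term of (8) vanishes. Also, $I-\mathcal H$ annihilates the off-diagonal part of $u_{2i}u_{2i}^\top$. Therefore $\langle\ell,A-P\rangle=\sum_{i\in S}\xi_i$, where
$$\xi_i=\sqrt{\frac6n}\;\frac{\omega(0.7)\lambda_i^2}{2m}\sum_e\Big(\chi_e+\frac1{2m-1}\Big)(A_e-0.7).$$
The sum runs over the pairs inside couple $2i-1$, with $\chi_e=1$ within a community and $\chi_e=-1$ otherwise. The $\xi_i$ are independent and centered, they do not depend on $S$, and
$$\operatorname{Var}\xi_i=(3+o(1))\lambda_i^4/n=(768+o(1))\,\delta_i^4\tau^2.\tag{13}$$

Call a pair special if both of its nodes lie in the union of couples $2i-1$ and $2i$, for some $i\le J$. There are at most $8Jm^2$ special pairs. Let $T^\circ$ be the part of the triangle sum in (7) that comes from triangles with no special side. It does not depend on $S$, and it is independent of the $\xi_i$. The rest of the triangle sum, denoted $r_S$, is centered with variance at most $CJ/K^2$.

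The fitted probabilities for $h_S$ are averages of those for $g$. So w.h.p., simultaneously for all $S$,
$$\hat T(h_S)=T^\circ+\sum_{i\in S}\xi_i+r_S+\mathcal R_{h_S}.\tag{14}$$
Lemma 3 gives $\mathbb E\mathcal R_{h_S}^2\le C(K^2+J)/n$. By (2), $J(J/K^2+K^2/n)\to0$. Chebyshev's inequality and a union bound now give
$$\max_{0\le j\le J}\Big|\hat T(h_j)-T^\circ-\sum_{i\le j}\xi_i\Big|\longrightarrow0\quad\text{in probability}.\tag{15}$$
The case $j=0$ and Theorem 1 show that $T^\circ\stackrel d\to N(0,1)$. The case $j=1$, together with (13) and the central limit theorem for $\xi_1$, proves (ii).

**Step 3: hitting the acceptance region.** By passing to subsequences, we may assume that $\tau\to0$ or that $\tau\ge c$. In the first case $\hat T(h_1)-\hat T(h_0)\to0$ in probability, and so
$$\mathbb P(\hat K=K)\le\mathbb P\big(|\hat T(h_1)|\ge z>|\hat T(h_0)|\big)+o(1)\to0.$$

Now let $\tau\ge c$, and let $\zeta$ be a sum of $t$ distinct variables $\xi_i$. By the Berry–Esseen theorem, its Kolmogorov distance from the normal law with the same variance is at most $C/(m\sqrt t)$. Since $\tau=o(m)$,
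$$\mathbb P\big(|x+\zeta|\le z/2\big)\le\frac C{\tau\sqrt t}\ \text{ for all }x,\qquad \mathbb P\big(|x+\zeta|\le z/2\big)\ge\frac c{\tau\sqrt t}\ \text{ for }|x|\le\tau\sqrt t.\tag{16}$$

Put $Y_j=T^\circ+\sum_{i\le j}\xi_i$. Let $L\ge\tau^2$ be an integer with $j_0+2L\le J$. Condition on the walk up to time $j_0$, and suppose that $|Y_{j_0}|\le\tau\sqrt L$. Let $Z$ count the times $j\in(j_0+L,j_0+2L]$ with $|Y_j|\le z/2$. By (16) and the independence of the increments,
$$\mathbb EZ\ge c\sqrt L/\tau,\qquad \mathbb EZ^2\le\big(1+C\sqrt L/\tau\big)\mathbb EZ.$$
Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_2>0$.

Choose $\gamma_n\to\infty$ so slowly that $L_k=\lceil(1+\tau^2)\gamma_n^k\rceil=o(J)$ for every fixed $k$. This is possible by the lower bound in (2). Run consecutive stages of lengths $2L_1,2L_2,\dots$. For fixed $k$, Chebyshev's inequality shows that w.h.p. stage $k$ starts within $\tau\sqrt{L_k}$ of zero. Therefore, for every $k$,
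$$\limsup_{n\to\infty}\mathbb P\big(|Y_j|>z/2\text{ for all }1\le j\le J\big)\le(1-c_2)^k.$$
The left side is thus zero. By (15) and part (i), w.h.p. some $K_0<K$ is accepted. This proves (iii). ∎

### 4.4. Proof of Theorem 4

By Step 1 of Section 4.3, w.h.p. $A$ has exactly $K$ eigenvalues of modulus above $n^{3/4}$, and spectral clustering with $K$ groups returns $g$. So the method is strongly consistent and non-splitting. It remains to find a nonempty $S$ with $|\hat T(h_S)|<z$.

We first bound the errors in (14) uniformly over the $2^J$ sets $S$. Lemma 2(b) with $t=\log^{7/2}n$ has failure probability at most $C\exp(-c\log^{7/3}n)$, which is $o(2^{-J}K^{-2})$. Since $(\mathbb Er_S^2)^{1/2}\le C\log^{-4}n$, we get $\max_S|r_S|\to0$ in probability.

By Taylor's formula and (3),
$$|\mathcal R_{h_S}|\le\big|\mathcal H(\nabla_y\Psi(A,\bar P)-v)\big|\,|\mathcal H(A-P)|+Cn^{-1/2}|\mathcal H(A-P)|^2.$$
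In an orthonormal basis of the range of $\mathcal H$, each of these two vectors has at most $K^2$ coordinates. The coordinates are centered multilinear polynomials of degree at most three. Their variances are at most $C/n$ for the first vector, by (5), and at most one for the second. The same tail bound gives $\max_S|\mathcal R_{h_S}|\le CK^2\log^7n/\sqrt n\to0$ w.h.p.

What remains is a random subset sum problem of the kind studied by Lueker [16], and we give a direct argument. Condition on $T^\circ=x$ with $|x|\le\tau$, an event that holds w.h.p. Put $L=\lceil\log_2n\rceil$, and take a batch of $2L$ indices arranged in $L$ pairs. Consider the $2^L$ sets $S$ that contain one index from each pair. Let $Z$ count those with $|x+\sum_{i\in S}\xi_i|\le z/2$.

By (16), $\mathbb EZ\ge c2^L/(\tau\sqrt L)\to\infty$. Suppose two sets differ in $k\ge1$ pairs. Conditioning on their common part and using (16) shows that both are counted with probability at most $C/(\tau^2k)$. Hence
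$$\mathbb EZ^2\le\mathbb EZ+\frac{C2^L}{\tau^2}\sum_{k=1}^L\binom Lk\frac1k\le\mathbb EZ+\frac{C4^L}{\tau^2L}\le C(\mathbb EZ)^2.$$
So each batch yields a suitable set with probability at least $c$. There are $\lfloor J/(2L)\rfloor\to\infty$ independent batches, so w.h.p. one of them succeeds. Equation (14) then gives $|\hat T(h_S)|<z$. ∎

## 5. Conclusion

For dense networks and fixed labels with large groups, the consistency of the cubic test is decided by two quantities. The third moment of the residual spectrum moves the mean, and the fourth moment inflates the variance. The second effect survives the estimation of the block probabilities, so sufficiently strong alternatives are detected even under signal cancellation.

This effect is weak, however. With fixed row separation and stable, non-splitting, strongly consistent labels, it supports $o(n^{1/4})$ communities for one test and $o(n^{1/5})$ for the sequential algorithm, and neither range can be enlarged.

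For spectral clustering of $A$ itself and a general $B$, our guarantee covers $K$ only up to order $\log n/\log\log n$, unless the labels are asymptotically deterministic. Whether it extends to $o(n^{1/5})$ without randomization is open. Sparse and degree-corrected models are also left for future work.
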